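# The length of uniform interpolants in multi-agent modal logic: the price of reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su gave syntactic algorithms for uniform interpolants in $\mathbf{K}_n$, $\mathbf{KD}_n$ and $\mathbf{KT}_n$. We determine how short the output of any such algorithm can be. Fix the number $n$ of agents, measure formulas by their number of symbols, and consider inputs of length $\ell$ with at most $v$ variables, where $2\le v\le\ell$. In the worst case, a shortest uniform interpolant has length $2^{\Theta(\ell)}$ in $\mathbf{K}_n$ and $\mathbf{KD}_n$, but $2^{\Theta(\ell^2\log v/\log\ell)}$ in $\mathbf{KT}_n$. The lower bounds need only one agent and one eliminated variable, and they also hold for Craig interpolants. When the numbers of variables and of eliminated variables are unrestricted, we obtain the tight bound $2^{\Theta(\ell^2)}$ for $\mathbf{KB}_n$, $\mathbf{KDB}_n$ and $\mathbf{KTB}_n$ as well.

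## 1. Introduction

A *Craig interpolant* of a theorem $A\to B$ is a formula $C$, written in the variables common to $A$ and $B$, such that $A\to C$ and $C\to B$ are theorems.

The *uniform interpolation property* (UIP) asks for an interpolant that depends on one side only. Let $\mathsf V(A)$ be the set of variables of $A$, and let $P$ be a set of variables to be eliminated. A *post-interpolant of $A$ for $P$* is a formula $I$ such that:

1. $\mathsf V(I)\subseteq \mathsf V(A)\setminus P$;
2. $A\to I$ is a theorem;
3. $I\to B$ is a theorem whenever $A\to B$ is a theorem and $\mathsf V(B)\cap P=\emptyset$.

Reversing the implications defines *pre-interpolants*. Negation exchanges the two notions, so we mostly discuss the first.

Pitts [14] proved UIP for intuitionistic logic, and Ghilardi [8] and Visser [16] proved it for $\mathbf K$. Bílková [3] adapted Pitts' method to $\mathbf K$ and $\mathbf{KT}$. For the symmetric logics see Kurahashi [12], and for transfer to several agents see Wolter [17]. Su [15] extended Bílková's algorithms to $\mathbf K_n$, $\mathbf{KD}_n$ and $\mathbf{KT}_n$, without estimating their output. For the first two logics, Su's recursion decreases the weight of a sequent. For $\mathbf{KT}_n$ it uses a store of boxed formulas and a lexicographic termination measure.

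Regarding size, singly exponential uniform interpolants for $\mathbf K_n$ go back to ten Cate, Conradie, Marx and Venema [4]. The survey [2] presents an exponential lower bound for $\mathbf K$, due to Wolter. The closest earlier result is by ten Cate, Kuijer and Wolter [5]. For a large class of logics that includes $\mathbf{KT}$, they give implications of size polynomial in $k$ whose interpolants have at least $2^k$ distinct subformulas. Counting distinct subformulas cannot give more than $2^{O(\ell)}$ for inputs of length $\ell$ in $\mathbf{KT}_n$ (Remark 4.3). We know of no earlier lower bound $2^{\omega(\ell)}$ on the length of interpolants in any of the logics below.

This paper shows that the extra cost of $\mathbf{KT}_n$ is unavoidable, and determines it. For fixed $n\ge1$, the worst-case length of a shortest interpolant, Craig or uniform, is as follows.

| Logic | Number of variables | Length of interpolants |
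|---|---|---|
| $\mathbf K_n$, $\mathbf{KD}_n$ | at most $v$, where $2\le v\le\ell$ | $2^{\Theta(\ell)}$ |
| $\mathbf{KT}_n$ | at most $v$, where $2\le v\le\ell$ | $2^{\Theta(\ell^2\log v/\log \ell)}$ |
| $\mathbf{KB}_n$, $\mathbf{KDB}_n$, $\mathbf{KTB}_n$ | unrestricted | $2^{\Theta(\ell^2)}$ |

The first row is essentially known and is proved for comparison. The second is the main result. It gives $2^{\Theta(\ell^2)}$ for unrestricted formulas and $2^{\Theta(\ell^2/\log\ell)}$ for formulas in two variables.

The lower bound follows pairs of worlds down the syntax tree of an interpolant. This idea comes from the formula-size games of Adler and Immerman [1] and their modal applications [6, 7]. The difficulty here is that a modal step in a reflexive model may stay in place, and in a symmetric model it may go back. One branch of a very deep formula might therefore serve many paths of a model. We prevent this by using a model that contains almost every possible edge.

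The upper bounds use variants of the usual disjunctive normal form [4, 11]. To make them sharp for few variables, we resolve each disjunction by testing its shorter disjunct.

The sections are arranged as follows.

- Section 2 fixes notation.
- Section 3 gives the constructions shared by the three logics, and settles $\mathbf K_n$ and $\mathbf{KD}_n$.
- Section 4 proves the main theorem for $\mathbf{KT}_n$ and treats the symmetric logics.
- Section 5 draws consequences for propositional quantifiers and sequent derivations.

## 2. Syntax and semantics

We use the language of [15], with agents $i\in\{1,\dots,n\}$:
$$A::=p\mid\bot\mid A\wedge A\mid A\vee A\mid A\to A\mid\neg A\mid\Box_iA .$$
We put $\top=\neg\bot$, $\Diamond_i=\neg\Box_i\neg$, $\Box=\Box_1$ and $\Diamond=\Diamond_1$. The *weight*, or length, $\mathsf{wt}(A)$ is the number of nodes in the syntax tree of $A$. Its modal depth is $\mathsf{md}(A)$. Logarithms are binary. Implicit constants, and the threshold in "sufficiently large $\ell$", depend only on $n$.

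The logics $\mathbf K_n$, $\mathbf{KD}_n$ and $\mathbf{KT}_n$ are sound and complete for Kripke models whose relations $R_i$ are arbitrary, serial and reflexive, respectively. Adding symmetry gives $\mathbf{KB}_n$, $\mathbf{KDB}_n$ and $\mathbf{KTB}_n$. When we specify a model by one relation $R$, every agent has that relation.

A *bisimulation up to $P$* is a bisimulation that respects all variables outside $P$. It preserves the formulas that contain no variable of $P$.

**Definition 2.1.** Call a formula *$(\ell,v)$-bounded* if it has weight at most $\ell$ and at most $v$ variables.

- $\mathsf{Un}_{\mathbf L}(\ell,v)$ is the least number such that every $(\ell,v)$-bounded formula has, for every $P$, a post-interpolant in $\mathbf L$ of at most that weight.
- $\mathsf{Cr}_{\mathbf L}(\ell,v)$ is the least number such that every theorem $A\to B$ of $\mathbf L$, with $A$ and $B$ each $(\ell,v)$-bounded, has a Craig interpolant of at most that weight.

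Taking $P=\mathsf V(A)\setminus\mathsf V(B)$ shows that $\mathsf{Cr}_{\mathbf L}\le\mathsf{Un}_{\mathbf L}$. The choice $v=\ell$ places no restriction on variables.

**Proposition 2.2.** *Let $\mathbf L$ be one of the six logics. Suppose that $\mathsf V(I)\subseteq\mathsf V(A)\setminus P$ and $\vdash_{\mathbf L}A\to I$. If every pointed $\mathbf L$-model of $I$ is bisimilar up to $P$ to a pointed $\mathbf L$-model of $A$, then $I$ is a post-interpolant of $A$ for $P$.*

*Proof.* Let $\vdash_{\mathbf L}A\to B$ and $\mathsf V(B)\cap P=\emptyset$. Each pointed $\mathbf L$-model of $I$ is bisimilar up to $P$ to a model of $B$, and so satisfies $B$. Apply completeness. ∎

## 3. Interpolants in Logic $\mathbf K_n$ and $\mathbf{KD}_n$

The constructions of Sections 3.1–3.4 are stated generally enough to be reused in Section 4.

### 3.1. Construction of post-interpolants

Let $\mathbf L\in\{\mathbf K_n,\mathbf{KD}_n,\mathbf{KT}_n\}$. Fix $P$ and a formula $A$ of weight at most $\ell$. Put $A$ in negation normal form, built from literals, $\top$ and $\bot$ by $\wedge,\vee,\Box_i,\Diamond_i$. Counting each literal, constant and operator as one node, its syntax tree has at most $\ell$ nodes. A node also stands for the subformula rooted there.

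The *test* of a disjunction is its disjunct with fewer nodes, or the left one in case of a tie. Let $\mathsf T$ be the set of *formulas* that occur as tests. Thus repeated occurrences count once in $\mathsf T$.

**Definition 3.1.** For a set $\Gamma$ of nodes and $X\subseteq\mathsf T$, let $S(\Gamma,X)$ be the least set of nodes that includes $\Gamma$ and is closed under the following rules.

1. With a conjunction, it contains both conjuncts.
2. With a disjunction, it contains the test if that formula belongs to $X$, and the other disjunct otherwise.
3. Only for $\mathbf L=\mathbf{KT}_n$: with $\Box_iD$, it contains $D$.

Let $\mathcal S(\Gamma)$ consist of those sets $S(\Gamma,X)$ that contain neither $\bot$ nor complementary literals. Put $S^i=\{D:\Box_iD\in S\}$, and let $\lambda(S)$ be the conjunction of the literals of $S$ whose variables are outside $P$. Define $\mathcal E(\emptyset)=\top$ and, for $\Gamma\ne\emptyset$,
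$$\mathcal E(\Gamma)=\bigvee_{S\in\mathcal S(\Gamma)}\Big(\lambda(S)\wedge\bigwedge_{i}\Box_i\mathcal E(S^i)\wedge\bigwedge_{\Diamond_iD\in S}\Diamond_i\mathcal E(S^i\cup\{D\})\Big).$$

The recursion terminates, because every set on the right is empty or has smaller maximal modal depth than $\Gamma$.

**Proposition 3.2.** *$\mathcal E(\{A\})$ is a post-interpolant of $A$ for $P$ in $\mathbf L$.*

*Proof.* The variable condition is clear. By Proposition 2.2, it suffices to prove the following for every $\mathbf L$-model $M$.

(a) If $M,w\models\Gamma$, then $M,w\models\mathcal E(\Gamma)$.

(b) If $M,w\models\mathcal E(\Gamma)$, then $(M,w)$ is bisimilar up to $P$ to a pointed $\mathbf L$-model of $\Gamma$.

We argue by induction along the recursion. Both claims are trivial for $\Gamma=\emptyset$.

For (a), let $X$ be the set of tests true at $w$. Each closure rule preserves truth at $w$, the third by reflexivity. So $S(\Gamma,X)$ is true at $w$ and belongs to $\mathcal S(\Gamma)$. Its disjunct holds at $w$ by the induction hypothesis.

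For (b), let the disjunct for $S$ hold at $w$. The induction hypothesis supplies these pointed $\mathbf L$-models:

- for each $i$ and each $R_i$-successor $w'$ of $w$, a model of $S^i$ bisimilar up to $P$ to $(M,w')$;
- for each $\Diamond_iD\in S$, a model of $S^i\cup\{D\}$ bisimilar up to $P$ to some $R_i$-successor of $w$.

Take their disjoint union. Add a world $w^*$ with an edge, of the corresponding index $i$, to each distinguished point. For $\mathbf{KT}_n$, also add all loops at $w^*$. Outside $P$, give $w^*$ the valuation of $w$. Make $p\in P$ true at $w^*$ exactly when the literal $p$ belongs to $S$.

The result is an $\mathbf L$-model. In the serial case this holds because $w$ has a successor for every agent. The given bisimulations, together with $(w,w^*)$, form a bisimulation up to $P$. In the reflexive case, the loops at $w^*$ are matched by those at $w$.

Every member of $S$ holds at $w^*$, by induction on the formula. For literals, use $\lambda(S)$ and the consistency of $S$. For conjunctions and disjunctions, use rules 1 and 2. Each diamond has been given a witness. If $\Box_iD\in S$, then $D$ holds at every attached $R_i$-successor. In the reflexive case $D$ also holds at $w^*$, by rule 3. ∎

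We record a size estimate. Suppose that $\mathcal S(\Gamma)$ has at most $\sigma\ge1$ members, each with at most $\mu\ge1$ nodes, and that the recursive calls have weight at most $e\ge2$. Then, for a constant $\gamma\ge1$ depending only on $n$,
$$\mathsf{wt}(\mathcal E(\Gamma))\le\gamma\,\sigma\mu e. \tag{3.1}$$

### 3.2. A model that forces long formulas

Fix $m\ge3$ and $d\ge1$. Choose disjoint sets $Q_0,Q_1,Q_2\subseteq\{0,1\}^m$, each of size $2^{m-2}$. Let $U$ be the set of sequences $u=(u_0,\dots,u_{d+1})$ with $u_k\in Q_{k\bmod 3}$, where the first and last entries are fixed in advance. Then
$$|U|=2^{(m-2)d}.$$

**Definition 3.3.** Let $W=U\times\{0,\dots,d\}\times\{0,1\}$. The world $(u,k,\varepsilon)$ has *level* $k$, *entry label* $u_k$ and *exit label* $u_{k+1}$.

- The worlds $(u,k,0)$ and $(u,k,1)$ are *twins*.
- The worlds $(u,k,\varepsilon)$ and $(u,k',\varepsilon)$ are *linked* if $|k-k'|=1$.
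- A world $w$ *matches* $w'$ if the exit label of $w$ is the entry label of $w'$.

Put $wRw'$ if $w$ and $w'$ are linked, or if neither matches the other.

Since $Q_0,Q_1,Q_2$ are disjoint,
$$w\text{ matches }w'\ \Longrightarrow\ \mathrm{level}(w')\equiv\mathrm{level}(w)+1\pmod 3. \tag{3.2}$$
Hence no world matches itself, and $R$ is reflexive as well as symmetric. It also follows that
$$(u,k,\varepsilon)\,R\,w'\text{ and }(u,k,\varepsilon)\text{ matches }w'\ \Longrightarrow\ w'=(u,k+1,\varepsilon). \tag{3.3}$$

**Lemma 3.4.** *Consider a model with one relation, whose worlds include $W$ and whose relation restricts to $R$ on $W$. Suppose that twins of level less than $d$ satisfy the same variables and have the same successors outside $W$. If a formula $C$ distinguishes $(u,0,0)$ from $(u,0,1)$ for every $u\in U$, then $\mathsf{wt}(C)\ge2^{(m-2)d}$.*

*Proof.* All agents have the same relation, so we omit their indices. Say that a formula *splits* $(u,k)$ if it has different truth values at $(u,k,0)$ and $(u,k,1)$.

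*A walk for each $u$.* We descend the syntax tree of $C$, maintaining a level $k$ such that the current node splits $(u,k)$. We start at the root with $k=0$, and stop as soon as $k=d$.

Suppose $k<d$. Then the current node is neither a variable nor $\bot$. If it is a Boolean connective, some child splits $(u,k)$, and we move there.

Otherwise it is $\Box D$, true at $(u,k,\varepsilon)$ and false at $(u,k,1-\varepsilon)$ for some $\varepsilon$. So $D$ fails at a successor of the second twin that is not a successor of the first. The twins have the same labels and the same successors outside $W$. This successor must therefore be linked to the second twin, so it is $(u,k^*,1-\varepsilon)$ with $k^*=k\pm1$. On the other hand, $D$ holds at $(u,k^*,\varepsilon)$, which is linked to the first twin. Thus $D$ splits $(u,k^*)$, and we move to $D$ with level $k^*$.

Since $D$ holds at all successors of the first twin, we also know:

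$(\ast)$ every world of $W$ at which $D$ fails matches, or is matched by, the twins at $(u,k)$.

The tree is finite, so the walk reaches level $d$. Let $\nu(u)$ be the node where it stops. It suffices to show that $\nu$ is injective.

*Two walks on one branch stay close.* Suppose $\nu(u)=\nu(u')$. Then both walks pass through the same box nodes $\Box D_1,\dots,\Box D_\tau$. Let $k_t$ and $k'_t$ be their levels after $t$ boxes. Both sequences go from $0$ to $d$ in steps of $\pm1$.

For $t<\tau$, the formula $D_{t+1}$ splits $(u',k'_{t+1})$. So it fails at one of those two twins, which we call $w'_{t+1}$. By $(\ast)$ for the walk of $u$,
$$w'_{t+1}\text{ matches, or is matched by, }(u,k_t,0). \tag{3.4}$$
In particular, $k'_{t+1}\not\equiv k_t\pmod3$ by (3.2). We claim that
$$|k'_{t+1}-k_t|=1\qquad(t<\tau). \tag{3.5}$$
Indeed, assume $k'_t-k_t\in\{0,\pm2\}$, as is the case for $t=0$. Then $k'_{t+1}-k_t\in\{\pm1,\pm3\}$, and $\pm3$ has just been excluded. This gives (3.5) at $t$. It also gives $k'_{t+1}-k_{t+1}\in\{0,\pm2\}$, so the induction continues. The same statements hold with $u$ and $u'$ exchanged.

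*The sequences agree.* Let $1\le j\le d$, and let $t+1$ be the first time at which either walk has level $j$. By symmetry assume $k'_{t+1}=j$. Then $k_t<j$, so $k_t=j-1$ by (3.5). By (3.2), a world of level $j$ cannot match one of level $j-1$. So (3.4) says that $(u,j-1,0)$ matches $w'_{t+1}$, which means $u_j=u'_j$. Hence $u=u'$. ∎

### 3.3. Short implications

We use *shared* variables $\vec x=x_1,\dots,x_m$, $\vec y=y_1,\dots,y_m$ and $g$. The *private* variables are $p_c$, $r_c$ and $\vec z^{\,c}=z^c_1,\dots,z^c_m$, where the index $c$ is always read modulo $3$.

Let $M_{m,d}$ be the model on $(W,R)$ in which $\vec x$ gives the entry label, $\vec y$ gives the exit label, and $g$ holds exactly at the worlds $(u,d,1)$. All other variables are false.

The antecedent below marks a path of matching worlds that reaches $g$. The negated consequent certifies that no such path exists.

**Definition 3.5.** Write $\vec x=\vec z$ for $\bigwedge_j((x_j\to z_j)\wedge(z_j\to x_j))$, and put
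$$\mathsf{Copy}(F,\vec z)=\bigwedge_{j=1}^m\Big(\big(y_j\to\Box(F\to z_j)\big)\wedge\big(\neg y_j\to\Box(F\to\neg z_j)\big)\Big).$$
This says that at every successor satisfying $F$, the value of $\vec z$ is the current value of $\vec y$. Let
$$\begin{aligned}
\mathsf{Path}&=p_0\wedge\Diamond\big(p_1\wedge\Diamond(p_2\wedge\cdots\Diamond(p_d\wedge g)\cdots)\big),\\
G&=\bigwedge_{c}\big(p_c\to\mathsf{Copy}(p_{c+1},\vec x)\big),\\
H&=\bigwedge_{c}\Big(r_c\to\big(\neg g\wedge\mathsf{Copy}(\top,\vec z^{\,c+1})\wedge\Box((\vec x=\vec z^{\,c+1})\to r_{c+1})\big)\Big).
\end{aligned}$$
Put $\boxtimes_K F=F\wedge\Box(F\wedge\Box(\cdots\wedge\Box F))$, with $d$ boxes, and $\boxtimes_T F=\Box^dF\wedge\Box^{d+1}F$. For $\bullet\in\{K,T\}$, define
$$A_\bullet=\mathsf{Path}\wedge\boxtimes_\bullet G,\qquad B_\bullet=\neg(r_0\wedge\boxtimes_\bullet H).$$

The formulas $A_K,B_K$ have weight $O(md)$. The formulas $A_T,B_T$ have weight $O(m+d)$, and contain only $O(m)$ occurrences of variables other than $p_0,p_1,p_2$.

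**Proposition 3.6.** *$A_K\to B_K$ holds in all models. $A_T\to B_T$ holds in all models in which $R_1$ is reflexive or symmetric.*

*Proof.* Suppose that $A_\bullet\wedge\neg B_\bullet$ holds at $w_0$. There is a path $w_0,\dots,w_d$ with $p_k$ true at $w_k$ and $g$ true at $w_d$.

Both $G$ and $H$ hold at every $w_k$. This is immediate for $\boxtimes_K$. For $\boxtimes_T$, note that $w_k$ is reachable from $w_0$ in exactly $d$ or $d+1$ steps: first repeat $w_0$, or go back and forth between $w_0$ and $w_1$.

We show by induction that $r_k$ holds at $w_k$. This is given for $k=0$. Suppose it holds for some $k<d$. By $G$ and $H$, the values of both $\vec x$ and $\vec z^{\,k+1}$ at $w_{k+1}$ equal the value of $\vec y$ at $w_k$. So $H$ gives $r_{k+1}$ at $w_{k+1}$.

Now $H$ gives $\neg g$ at $w_d$, a contradiction. ∎

**Proposition 3.7.** *Let $u\in U$ and $\bullet\in\{K,T\}$. Up to the private variables, $(M_{m,d},(u,0,1))$ is bisimilar to a pointed model of $A_\bullet$, and $(M_{m,d},(u,0,0))$ to a pointed model of $\neg B_\bullet$. Both models have one relation, which is reflexive and symmetric.*

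*Proof.* Fix $\varepsilon$ and write $w_k=(u,k,\varepsilon)$. Take the tree of finite $R$-paths starting at $w_0$. Relate each node to itself, its children and its parent, and give it the valuation of its last world. Since $R$ is reflexive and symmetric, the map to the last world is a bisimulation. Let $\pi_k=(w_0,\dots,w_k)$. All successors of $\pi_k$ have depth $k-1$, $k$ or $k+1$. We now change only private variables.

For $\varepsilon=1$, make $p_c$ true exactly at the nodes $\pi_k$ with $k\equiv c\pmod 3$. Then $\mathsf{Path}$ holds at the root. A successor of $\pi_k$ that satisfies $p_{k+1}$ can only be $\pi_{k+1}$, and $w_k$ matches $w_{k+1}$. Hence $G$ holds everywhere.

For $\varepsilon=0$, make $r_c$ true exactly at the nodes $\pi_k$ with $k\equiv c\pmod3$. For each $0\le k\le d$, give $\vec z^{\,k+1}$ the value $u_{k+1}$ at all nodes of depth $k-1$, $k$ or $k+1$. There is no conflict, since distinct $k$ that are congruent modulo $3$ concern disjoint depths. Then $\pi_k$ satisfies $\neg g$ and $\mathsf{Copy}(\top,\vec z^{\,k+1})$.

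Let a successor $\rho$ of $\pi_k$ satisfy $\vec x=\vec z^{\,k+1}$. Its last world is an $R$-successor of $w_k$ that is matched by $w_k$. By (3.3), this world is $w_{k+1}$. So $\rho=\pi_{k+1}$, which satisfies $r_{k+1}$. Hence $H$ holds everywhere, and $r_0$ holds at the root. ∎

### 3.4. Reducing the number of variables

Replacing variables by modal formulas is a familiar device; see Halpern [9]. We need a version with short codes that also merges the private variables of each side into one.

**Lemma 3.8.** *Let $v\ge2$, $m\ge3$, $d\ge1$ and $\bullet\in\{K,T\}$, and put $h=1+\log m/\log v$. There are formulas $A'_\bullet,B'_\bullet$, each using only $\Box_1$ and at most $v$ variables, and variables $p\notin\mathsf V(B'_\bullet)$ and $r\notin\mathsf V(A'_\bullet)$, such that:*

1. *$A'_K,B'_K$ have weight $O(hmd)$, and $A'_T,B'_T$ have weight $O(hm+d)$;*
2. *$\vdash_{\mathbf K_n}A'_K\to B'_K$ and $\vdash_{\mathbf{KT}_n}A'_T\to B'_T$;*
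3. *if $C$ contains neither $p$ nor $r$, and $\mathbf{KT}_n$ proves $A'_\bullet\to C$ and $C\to B'_\bullet$, then $\mathsf{wt}(C)\ge2^{(m-2)d}$.*

*Proof.* *Codes.* Let $b=\max(2,v-2)$, so that $\log b\ge\frac12\log v$. To each of the $5m+7$ variables $a$ of Section 3.3, assign a word $\omega(a)$ over $\{1,\dots,b\}$. The variables $p_0,p_1,p_2$ receive the two-letter words $11,12,21$. The others receive distinct words that begin with $22$ and have a common length $O(h)$. No code is a prefix of another.

Take a new variable $q$. If $v\ge4$, let $\theta_1,\dots,\theta_b$ be further new variables. If $v\le3$, put $\theta_1=\Diamond\Box q$ and $\theta_2=\neg\theta_1$. For words, define
$$\alpha_{\text{empty}}=\top,\qquad \alpha_{e\omega}=\neg q\wedge\theta_e\wedge\Diamond(q\wedge\Diamond\alpha_\omega).$$

We build a reflexive model $Z$ containing, for each code $e_1\dots e_s$, a separate chain
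$$f_1\to f'_1\to f_2\to f'_2\to\cdots\to f_s\rightleftarrows f'_s .$$
Call $f_1$ its *head*. The variable $q$ is false at each $f_t$ and true at each $f'_t$. We arrange that $f_t$ satisfies $\theta_e$ exactly when $e=e_t$. For $v\ge4$ this is a choice of valuation. For $v\le3$, add a $q$-world that sees only itself, and let $f_t$ see it exactly when $e_t=1$. This works because no chain world satisfies $\Box q$.

For $t<s$, the only $\neg q$-world reached from $f_t$ in two steps through a $q$-world is $f_{t+1}$. Any two codes differ at a position present in both. Hence $\alpha_{\omega(a)}$ holds at the head for $a$, and at no other head. Note also that no world of $Z$ satisfies $\Box\neg q$.

*Translation of formulas.* Put $\kappa=q\wedge\Diamond\Box\neg q$, and take new variables $p,r$. Define
$$a^\sharp=\begin{cases}\Diamond\alpha_{\omega(a)}&\text{if $a$ is shared},\\ \Diamond(\alpha_{\omega(a)}\wedge p)&\text{if $a$ is one of }p_0,p_1,p_2,\\ \Diamond(\alpha_{\omega(a)}\wedge r)&\text{otherwise.}\end{cases}$$
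Let $\sharp$ commute with the Boolean connectives, and put $(\Box F)^\sharp=\Box(\kappa\to F^\sharp)$. Set
$$A'_\bullet=\kappa\wedge A_\bullet^\sharp,\qquad B'_\bullet=B_\bullet^\sharp.$$
The conditions on variables hold. Item 1 holds because $\kappa$ and the formulas $p_c^\sharp$ have constant weight, while the other $a^\sharp$ have weight $O(h)$.

For item 2, let $A'_\bullet$ hold at a world $w$ of a model, assumed reflexive if $\bullet=T$. Restrict the model to the worlds satisfying $\kappa$, and give each $a$ the original truth set of $a^\sharp$. Restriction preserves reflexivity. By induction, $F$ holds at a world of the new model exactly when $F^\sharp$ held there originally. So Proposition 3.6 gives $B'_\bullet$ at $w$.

*Translation of models.* Let $M$ be a reflexive model with one relation. Form $M^\sharp$ by adding two copies $Z^0,Z^1$ of $Z$, and a world $o$ that sees only itself. In $M^\sharp$, the old worlds satisfy only the variable $q$, and $o$ satisfies no variable. The variables $p$ and $r$ hold exactly on $Z^1$. From each old world $w$, add edges to:

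- the world $o$;
- for each shared $a$ true at $(M,w)$, the head for $a$ in $Z^0$;
- for each private $a$, its head in $Z^1$ if $a$ is true at $(M,w)$, and its head in $Z^0$ otherwise.

The model $M^\sharp$ is reflexive, and $\kappa$ holds exactly at the old worlds. No $\alpha_{\omega(a)}$ holds at an old world or at $o$. It follows by induction that
$$M,w\models F\iff M^\sharp,w\models F^\sharp.$$

A bisimulation between $M$ and $M'$ up to the private variables extends to one between $M^\sharp$ and $M'^\sharp$ up to $\{p,r\}$. To see this, relate $o$ to $o$, and relate all copies of the same world of $Z$. The edges for a private variable can be matched because one of its two heads is always a successor.

Now let $C$ be as in item 3. Apply this construction to the models of Proposition 3.7. It shows that, in $M_{m,d}^\sharp$, the formula $C$ is true at every $(u,0,1)$ and false at every $(u,0,0)$. Twins of level less than $d$ have the same valuation in $M_{m,d}$, so they receive the same new successors. Lemma 3.4 gives the bound. ∎

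Item 3 applies to every Craig interpolant of $A'_\bullet\to B'_\bullet$. It also applies to every post-interpolant of $A'_\bullet$ for $\{p\}$.

### 3.5. Main theorem for $\mathbf K_n$ and $\mathbf{KD}_n$

**Theorem 3.9.** *Let $\mathbf L\in\{\mathbf K_n,\mathbf{KD}_n\}$. For sufficiently large $\ell$ and $2\le v\le\ell$, both $\mathsf{Cr}_{\mathbf L}(\ell,v)$ and $\mathsf{Un}_{\mathbf L}(\ell,v)$ are $2^{\Theta(\ell)}$. The lower bound for post-interpolants needs only one agent and one eliminated variable.*

*Proof.* For the upper bound, let *layer* $k$ consist of the nodes of $A$ with exactly $k$ modal nodes strictly above them. Let $\ell_k$ be its size, and let $e_k$ be the largest weight of $\mathcal E(\Gamma)$ for $\Gamma$ contained in it.

Rules 1 and 2 stay within a layer, and recursive calls pass to the next layer. So (3.1) gives $e_k\le\gamma\,2^{\ell_k}\ell_k\,e_{k+1}$ for $k\le\mathsf{md}(A)$, and $e_{\mathsf{md}(A)+1}=2$. Since $\sum_k\ell_k\le\ell$, we get $e_0\le2(4\gamma)^\ell$.

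For the lower bound, apply Lemma 3.8 with two variables, $\bullet=K$, $m=3$ and $d=\lfloor\delta\ell\rfloor$. For a small constant $\delta>0$, both formulas have weight at most $\ell$. Since $\mathbf K_n\subseteq\mathbf L\subseteq\mathbf{KT}_n$, their implication is a theorem of $\mathbf L$, and the interpolants in question have weight at least $2^d$. ∎

## 4. Interpolants in Logic $\mathbf{KT}_n$

### 4.1. Counting tests

Rule 3 of Definition 3.1 crosses layers, so the same disjunction may be resolved again at every stage of the recursion. We therefore bound the number of choices at a single stage. The division into small and large subtrees used here is standard in tree compression; compare [10].

**Lemma 4.1.** *If $A$ is $(\ell,v)$-bounded and $2\le v\le\ell$, then $|\mathsf T|=O(\ell\log v/\log\ell)$.*

*Proof.* In prefix notation, subformulas of $A$ are words over at most $2v+2n+4$ symbols. Put $a=2v+2n+5$ and $s=\lfloor\log\ell/(2\log a)\rfloor$. Padding with a blank symbol shows that at most $a^s\le\sqrt\ell$ distinct tests have $s$ nodes or fewer.

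Call a node *large* if its subtree has more than $s$ nodes. The large nodes form a tree. Its leaves root disjoint subtrees of $A$, so there are at most $\ell/(s+1)$ of them. It has fewer binary branching nodes than leaves.

If the test of a disjunction is large, then both disjuncts are large, so the disjunction is such a branching node. Therefore
$$|\mathsf T|\le\sqrt\ell+\frac{\ell}{s+1}\le\sqrt\ell+\frac{2\ell\log a}{\log\ell}.$$
Finally, $\log a=O(\log v)$. ∎

### 4.2. Main theorem for $\mathbf{KT}_n$

**Theorem 4.2.** *For sufficiently large $\ell$ and $2\le v\le\ell$, both $\mathsf{Cr}_{\mathbf{KT}_n}(\ell,v)$ and $\mathsf{Un}_{\mathbf{KT}_n}(\ell,v)$ are*
$$2^{\Theta(\ell^2\log v/\log\ell)}.$$
*The lower bounds are witnessed by formulas that use only one agent. For post-interpolants, only one variable is eliminated.*

*Proof.* For the upper bound, each $\mathcal S(\Gamma)$ has at most $2^{|\mathsf T|}$ members, each with at most $\ell$ nodes. The recursion reaches the empty set after at most $\mathsf{md}(A)+1\le\ell$ stages. By (3.1),
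$$\mathsf{wt}(\mathcal E(\{A\}))\le2\big(\gamma\,\ell\,2^{|\mathsf T|}\big)^{\mathsf{md}(A)+1}.$$
Since $\log\ell=O(\ell/\log\ell)$, Lemma 4.1 and Proposition 3.2 give the upper bound.

For the lower bound, apply Lemma 3.8 with $\bullet=T$ and
$$m=\Big\lfloor\frac{\delta\ell\log v}{\log\ell}\Big\rfloor,\qquad d=\lfloor\delta\ell\rfloor,$$
where $0<\delta<1$ is a constant. Since $m,v\le\ell$, we have $h\le2\log\ell/\log v$, and hence $hm+d\le3\delta\ell$. Choose $\delta$ so small that $A'_T$ and $B'_T$ have weight at most $\ell$.

As $\ell$ grows, $m$ tends to infinity uniformly in $v$. Every Craig interpolant of $A'_T\to B'_T$, and every post-interpolant of $A'_T$ for $\{p\}$, therefore has weight at least
$$2^{(m-2)d}=2^{\Omega(\ell^2\log v/\log\ell)}.\qquad∎$$

**Remark 4.3.** The theorem concerns formulas written without sharing. There are at most $2^\ell$ sets $\Gamma$ in Definition 3.1, and each defining equation contributes $O(\ell2^\ell)$ subformulas. So $\mathcal E(\{A\})$ has only $2^{O(\ell)}$ distinct subformulas, in $\mathbf{KT}_n$ as in $\mathbf K_n$.

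### 4.3. Symmetric logics

**Theorem 4.4.** *Let $\mathbf L\in\{\mathbf{KB}_n,\mathbf{KDB}_n,\mathbf{KTB}_n\}$. For sufficiently large $\ell$, both $\mathsf{Cr}_{\mathbf L}(\ell,\ell)$ and $\mathsf{Un}_{\mathbf L}(\ell,\ell)$ are $2^{\Theta(\ell^2)}$.*

*Proof.* For the lower bound, take $A_T,B_T$ with $m=d=\lfloor\delta\ell\rfloor$ and $\delta$ small. By Proposition 3.6, their implication is a theorem of $\mathbf L$. The models of Proposition 3.7 are $\mathbf L$-models. So every Craig interpolant distinguishes all twins of level $0$ in $M_{m,d}$, and Lemma 3.4 applies.

For the upper bound we use a standard construction with types. Fix $P$ and $A$ with $\mathsf{wt}(A)\le\ell$, and put $s=\mathsf{md}(A)$. A *type* is the set of subformulas of $A$ true at some world of an $\mathbf L$-model. Write $t\to_it'$ if some $\mathbf L$-model has an $R_i$-edge from a world of type $t$ to one of type $t'$. This relation is symmetric, and it is reflexive for $\mathbf{KTB}_n$.

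Let $F_0(t)$ be the conjunction of literals describing $t$ on $\mathsf V(A)\setminus P$. With $\Box_iD$ ranging over subformulas of $A$, put
$$F_{k+1}(t)=F_0(t)\wedge\bigwedge_i\Box_i\Big(\bigvee_{t\to_it'}F_k(t')\Big)\wedge\bigwedge_{\Box_iD\notin t}\Diamond_i\Big(\bigvee_{t\to_it',\ D\notin t'}F_k(t')\Big).$$
Let $I=\bigvee_{t\ni A}F_s(t)$. There are at most $2^\ell$ types, so $\mathsf{wt}(I)=2^{O(\ell(s+1))}=2^{O(\ell^2)}$. Every world of an $\mathbf L$-model satisfies each $F_k$ of its own type, so $\vdash_{\mathbf L}A\to I$.

Now let $M$ be an $\mathbf L$-model with $M,w\models F_s(t)$ and $A\in t$. Build a tree with root labelled $(w,t)$ as follows.

- A node $(w',t')$ of depth $j<s$ has an $i$-child $(w'',t'')$ whenever $w'R_iw''$, $t'\to_it''$ and $M,w''\models F_{s-j-1}(t'')$.
- A node of depth at least $s$ has one $i$-child for each $R_i$-successor of its world. These children carry that world and no type.

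Interpret agent $i$ by the symmetric closure of the $i$-child relation, with loops added for $\mathbf{KTB}_n$. Read variables outside $P$ from the world. Read those in $P$ from the type, and make them false where there is no type.

By the box conjuncts, every $R_i$-successor of a node's world labels one of its $i$-children. The added reverse edges and loops are matched in $M$. Thus projection to $M$ is a bisimulation up to $P$, and the tree is an $\mathbf L$-model.

We claim that, at depth $j\le s$, a subformula of $A$ of modal depth at most $s-j$ holds exactly when it belongs to the node's type. Argue by induction on the subformula. Variables are handled by $F_0$ and the valuation, and the Boolean cases are immediate.

For $\Box_iD$ at a node of type $t'$, we have $j<s$. Every $i$-neighbour has depth at most $j+1$ and a type $t''$ with $t'\to_it''$. If $\Box_iD\in t'$, all these types contain $D$. If $\Box_iD\notin t'$, the diamond conjunct supplies an $i$-child whose type omits $D$. The induction hypothesis settles both cases.

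So $A$ holds at the root, and Proposition 2.2 applies. ∎

## 5. Propositional quantifiers and derivations

Su [15, Section 5] interprets propositional quantifiers by a translation $(\cdot)^*$. It commutes with the other connectives and sends $\forall pF$ to a pre-interpolant of $F^*$ for $\{p\}$. Our bounds show that, in $\mathbf{KT}_n$, one quantifier has the same worst-case cost as a whole block, up to a constant factor in the exponent.

**Corollary 5.1.** *Work in $\mathbf{KT}_n$, with $\ell$ sufficiently large.*

1. *For every quantifier-free $F$ of weight at most $\ell$, the formula $(\forall p_1\cdots\forall p_kF)^*$ has a quantifier-free equivalent of weight $2^{O(\ell^2)}$.*
2. *For some such $F$ and some $p$, every quantifier-free equivalent of $(\forall pF)^*$ has weight $2^{\Omega(\ell^2)}$.*

*Proof.* An iterated pre-interpolant is a pre-interpolant for the whole set of eliminated variables, and pre-interpolants are unique up to equivalence. So item 1 follows from Theorem 4.2 by negation.

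For item 2, take $F=\neg A'_T$, with $A'_T$ from the proof of Theorem 4.2 for the parameters $(\ell-1,\ell-1)$. In any equivalent of $(\forall pF)^*$, replace the variables outside $\mathsf V(F)\setminus\{p\}$ by $\bot$. This preserves the weight and the equivalence. The negation of the result is a post-interpolant of $A'_T$ for $\{p\}$. ∎

The lower bound also limits proof search. Su's cut-free calculus $\mathsf G(\mathbf{KT}_n)$ has the classical G3 rules and the modal rules
$$\frac{\Gamma\Rightarrow F}{\Sigma,\Box_i\Gamma\Rightarrow\Box_iF,\Omega}\qquad\qquad\frac{\Box_iF,F,\Gamma\Rightarrow\Delta}{\Box_iF,\Gamma\Rightarrow\Delta},$$
with side conditions on $\Sigma,\Omega$ that do not matter here. Derivations are trees. The terminating variant $\mathsf G(\mathbf{KT}_n^+)$ keeps used boxed formulas in a separate part of the antecedent. Merging the two parts turns its derivations into $\mathsf G(\mathbf{KT}_n)$-derivations of the same shape.

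**Corollary 5.2.** *For sufficiently large $\ell$, there is a theorem $A\to B$ of $\mathbf{KT}_n$, with $\mathsf{wt}(A),\mathsf{wt}(B)\le\ell$, such that every derivation of $A\Rightarrow B$ in either calculus has $2^{\Omega(\ell^2)}$ nodes and height $\Omega(\ell^2)$.*

*Proof.* Apply Maehara's construction [13] to a derivation with $s$ nodes.

- Initial sequents receive a literal, $\top$ or $\bot$.
- One-premise propositional rules and the second modal rule keep the interpolant.
- Two-premise rules join the interpolants by $\wedge$ or $\vee$.
- The first modal rule prefixes $\Box_i$ or $\Diamond_i$.

The resulting Craig interpolant has weight at most $3s$. Theorem 4.2 with $v=\ell$ gives $s=2^{\Omega(\ell^2)}$. Every rule has at most two premises, so the height is $\Omega(\ell^2)$. ∎

In Su's calculi for $\mathbf K_n$ and $\mathbf{KD}_n$, weight decreases from conclusion to premise, so all derivations have linear height. By Corollary 5.2, any natural-number measure that decreases along the rules of $\mathsf G(\mathbf{KT}_n^+)$ must be at least quadratic in the weight in the worst case.

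## 6. Conclusion and future direction

We have determined the worst-case length of Craig and uniform interpolants in the three logics of [15], up to a constant factor in the exponent, for every bound $v\ge2$ on the number of variables (Theorems 3.9 and 4.2). With unrestricted variables, seriality leaves the exponent linear, while reflexivity and symmetry each make it quadratic (Theorems 4.2 and 4.4).

Two cases are not covered. The coding in Lemma 3.8 uses one-way edges, so we have not determined the length in the symmetric logics over a fixed number of variables. Also, the relation in Definition 3.3 is not transitive. It would be interesting to know whether two agents with equivalence relations can force length $2^{\Omega(\ell^2)}$.
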